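# A SHORT PROOF OF THE DECREASE OF A QUADRATIC FUNCTION ALONG THE PROJECTED-GRADIENT PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dostál estimated the decrease of a quadratic function with positive definite Hessian $A$ in one gradient projection step, taken from a feasible point under bound constraints, for step lengths $\alpha\in(0,2\|A\|^{-1}]$. We give a short, self-contained proof of his estimate. It rests on the fact that the projected step is an unconstrained gradient step for a quadratic function which has the same Hessian and does not exceed the cost function on the feasible set. The proof treats all these step lengths at once, applies to every nonempty closed convex set, and gives the known sharp factor $\|I-\alpha A\|^2$, which is at most the square of Dostál's factor.

**Key words.** Convex quadratic programming, bound constraints, gradient projection, rate of convergence.

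**AMS subject classifications.** 65K05, 90C20, 90C25.

## 1. Introduction

The effect of a gradient step on a quadratic function can be read off from the spectrum of its Hessian. We are concerned with the corresponding estimate for the problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $b\in\mathbb R^n$, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. The main example is the set $\Omega=\{x:x\ge\ell\}$ defined by bound constraints. For this set, Schöberl [7] and Dostál and Schöberl [5] bounded the decrease of $f$ in a gradient projection step of length $\alpha\le\|A\|^{-1}$. Dostál [4, Theorem 3.2] extended the bound to $\alpha\le2\|A\|^{-1}$, and Bouchala, Dostál and Vodstrčil [3] carried it over to a class of sets which includes those defined by separable spherical constraints. Taylor, Hendrickx and Glineur [8, Theorem 3.3] obtained the sharp factor in the more general setting of the proximal gradient method with a smooth strongly convex term. Berg Thomsen et al. [2] simplified that proof in the unconstrained case. Recently, Park [6] gave a variational identity for the sharp factor of successive subspace correction methods for composite quadratic problems, a class which contains gradient projection with $\alpha<2\|A\|^{-1}$. For the block Gauss–Seidel method with positive definite $A$ and a block separable convex term, he also showed that the factor of the linear method remains an upper bound.

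The proofs in [4] and [8] both require some work. The first imports the estimate for short steps from [5] and extends it by means of a separable majorant and a case analysis in each coordinate. The second adds five inequalities with suitable multipliers and writes the remainder as a sum of three squares, with different formulas in two ranges of the step length.

In this note we deduce Dostál's theorem, with the sharp factor, directly from the elementary estimate for a quadratic function without constraints. We add an affine term to $f$ which turns the projected step into an ordinary gradient step. The same device is used by Wei, Zhu and Xia [9, proof of Lemma 1] for a different inequality, which compares a short step with the best feasible point within the same distance. Thus neither the sharp factor nor the device is new. Our contribution is the proof that results from applying the device to (1.1), which needs no theorem from the papers above.

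## 2. The gradient path of a function without constraints

Let $\|\cdot\|$ denote the Euclidean norm and the induced matrix norm, and for $\alpha>0$ put

$$\rho=\rho(\alpha):=\|I-\alpha A\|.$$

We first recall the classical energy estimate for the Richardson iteration (see, e.g., [1]), together with its proof.

**LEMMA 2.1.** *Let $h$ be any quadratic function with Hessian $A$, and let $\overline x$ be its minimizer on $\mathbb R^n$. If $x\in\mathbb R^n$, $\alpha>0$ and $y=x-\alpha\nabla h(x)$, then*

$$h(y)-h(\overline x)\le\rho^2\big(h(x)-h(\overline x)\big). \tag{2.1}$$

*Proof.* For all $z$ we have $h(z)-h(\overline x)=\frac12\|A^{1/2}(z-\overline x)\|^2$ and $\nabla h(z)=A(z-\overline x)$. Hence

$$A^{1/2}(y-\overline x)=(I-\alpha A)A^{1/2}(x-\overline x),$$

and (2.1) follows by taking squared norms. $\square$

## 3. Decrease of the cost function in the projected step

The only property of the Euclidean projection $P_\Omega$ that we need is the standard inequality

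$$(v-y)^T(z-y)\le0\qquad\text{for } y=P_\Omega(v),\quad z\in\Omega. \tag{3.1}$$

It holds because $\|y+t(z-y)-v\|^2$ attains its minimum over $t\in[0,1]$ at $t=0$, so that its derivative there is nonnegative. We can now prove the main result.

**THEOREM 3.1.** *Let $\widehat x$ be the solution of (1.1), where $\Omega$ is nonempty, closed and convex and $A$ is symmetric with smallest eigenvalue $\lambda_1>0$. Let $x\in\Omega$, $g=Ax-b$, $\overline\mu=2\|A\|^{-1}$ and $\alpha\in(0,\overline\mu]$. Then*

$$f\big(P_\Omega(x-\alpha g)\big)-f(\widehat x)\le\rho^2\big(f(x)-f(\widehat x)\big)\le\eta(\alpha)\big(f(x)-f(\widehat x)\big), \tag{3.2}$$

*where $\rho=\|I-\alpha A\|$ and*

$$\eta(\alpha)=\max\{1-\alpha\lambda_1,\;1-(\overline\mu-\alpha)\lambda_1\}.$$

*Proof.* Since $\alpha\|A\|-1=1-(\overline\mu-\alpha)\|A\|$ and $\|A\|\ge\lambda_1$, we have

$$\rho=\max\{1-\alpha\lambda_1,\;\alpha\|A\|-1\}\le\eta(\alpha)\le1. \tag{3.3}$$

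This gives the second inequality in (3.2). To prove the first, put $y=P_\Omega(x-\alpha g)$ and

$$h(z):=f(z)+\alpha^{-1}(x-\alpha g-y)^T(z-y). \tag{3.4}$$

Then $h$ has Hessian $A$ and $\nabla h(x)=\alpha^{-1}(x-y)$. Thus $y=x-\alpha\nabla h(x)$, and Lemma 2.1 applies. By (3.1), $h\le f$ on $\Omega$, so $h(x)\le f(x)$ and the unconstrained minimizer $\overline x$ of $h$ satisfies $h(\overline x)\le h(\widehat x)\le f(\widehat x)$. As $\rho\le1$, we conclude that

$$f(y)=h(y)\le\rho^2h(x)+(1-\rho^2)h(\overline x)\le\rho^2f(x)+(1-\rho^2)f(\widehat x).\qquad\square$$

## 4. Comments and conclusions

For $\Omega=\{x:x\ge\ell\}$, the inequality between the outer terms of (3.2) is exactly Theorem 3.2 of [4], including the endpoint $\alpha=\overline\mu$. By (3.3), its factor $\eta(\alpha)$ can be replaced by $\eta(\alpha)^2$. The factor $\rho^2$ cannot be improved. Indeed, suppose that $\widehat x$ is interior to $\Omega$ and that $x-\widehat x$ is a sufficiently short eigenvector of $I-\alpha A$ for an eigenvalue of modulus $\rho$. Then the projection is inactive, and the first inequality in (3.2) is an equality.

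For bound constraints, (3.4) is the Lagrangian $h(z)=f(z)-\nu^T(z-\ell)$ with the multiplier $\nu=\alpha^{-1}(y-x+\alpha g)\ge0$, and $\nabla h(x)$ is the reduced gradient of [4]. The majorant used in [4] changes the Hessian and is a majorant only for $\alpha\le\|A\|^{-1}$, which is why long steps need a second argument there. The minorant $h$ keeps the Hessian. It therefore removes the need for the short-step theorem of [5], the one-dimensional case analysis, the separability of $\Omega$, the rescaling, and the limit argument at $\overline\mu$. In comparison with [8], there are no interpolation inequalities, no multipliers to find, and no sum-of-squares identity to verify. The weights $\rho^2$ and $1-\rho^2$, which appear in [8] as two of the five multipliers, are supplied here by Lemma 2.1.

Finally, we used the fact that $f$ is quadratic only to obtain (2.1). By [2, Theorem 1], if $0<m<L$ and $0<\alpha\le2/L$, then (2.1) holds with $\rho=\max\{|1-\alpha m|,|1-\alpha L|\}$ for every $m$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. This class is closed under adding affine functions. Given that result, the argument starting at (3.4), with $g=\nabla f(x)$, also recovers the gradient projection case of [8, Theorem 3.3] for every $f$ in the class.
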